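\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\er}{\mathfrak{e}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Observable time sets]{Observable time sets for backward stochastic evolution equations and their applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study from which sets $E$ of instants, possibly countable, a backward stochastic parabolic equation with space dependent noise can be observed. Consider the stochastic heat equation, or one of its higher order analogues, on a torus. We prove that observability, and null controllability by impulses in the drift alone, hold for every spatially analytic noise coefficient and every control region of positive measure if and only if, for each $\e>0$, the set $E$ contains an increasing sequence whose $n$th gap is at least a constant times $e^{-\e n}$. Hence every set of positive Hausdorff dimension is admissible, whereas each geometric sequence fails for an explicit time independent coefficient and a small control region. For a fixed nonconstant trigonometric polynomial coefficient on the circle and a nondense control region of positive measure, the critical gaps are $1/n!$ for the heat equation and $1/(n!)^3$ for the fourth order equation. The threshold $1/n!$ also holds for a degenerate equation of Legendre type with a nonconstant polynomial coefficient and such a region.
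\end{abstract}
\maketitle

\section{Introduction}

An observability inequality recovers the state of an evolution equation from a partial measurement, and by duality it yields null controllability. For parabolic equations, much work has gone into reducing the set of observation times. In \cite{LR}, the authors controlled the heat equation on a time interval by means of an estimate on finite sums of eigenfunctions. In \cite{Wang,PW}, the interval was replaced by a set of positive measure, and in \cite{AEWZ} the authors treated measurable sets in space and time. The telescoping series method was put in abstract form in \cite{WZ}. In \cite{BM}, the authors showed that the heat equation can be controlled at an increasing sequence of instants whenever the ratios of consecutive gaps are bounded below. In particular, every geometric sequence is admissible.

For stochastic equations the picture depends on the noise. In \cite{TZ}, the authors obtained null controllability with two controls, one of them in the diffusion. In \cite{Lu}, one control in the drift was shown to suffice when the noise coefficient does not depend on the space variable; see also \cite{YZ}. In \cite{LWYZ}, which is our starting point, the authors deduced observability from time sets of positive measure from an abstract spectral-like condition. They applied it to degenerate, fourth order and heat equations, always with a scalar noise coefficient. Progress on space dependent noise is recent. In \cite{HL}, the authors found a smooth coefficient for which one control is not enough. In \cite{LW}, the authors proved that it is enough for the heat equation on a torus with an analytic coefficient, and in \cite{LiuWu} this was extended to space-time sets of positive measure. For cylindrical noises, see \cite{HP}.

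The main contribution of this paper is to determine exactly which time sets can be used with analytic noise on a torus. For an arbitrary set $E\subset[0,T]$, define
\begin{equation}\label{index}
\kappa(E)=\inf\limsup_{n\to\infty}\frac{-\log(t_{n+1}-t_n)}{n},\qquad
\kappa^*(E)=\inf\limsup_{n\to\infty}\frac{-\log(t_{n+1}-t_n)}{n\log n}.
\end{equation}
The infima are over strictly increasing sequences in $E$, and $\inf\emptyset=\infty$. For the equation of order $2k$, we prove that $E$ is observable for all analytic coefficients and all control regions of positive measure \emph{if and only if $\kappa(E)=0$} (Theorem \ref{thm:main}). So positive measure is far from necessary, but no geometric sequence works for all coefficients and regions. We also treat a fixed coefficient on the circle, with a fixed nondense region of positive measure (Theorem \ref{thm:fixed}). For a nonconstant trigonometric polynomial, the threshold is $\kappa^*(E)=2k-1$. For a trigonometric rational function which is not a polynomial, there is a transition at finite positive values of $\kappa(E)$. In that case a symmetric Cantor set is observable exactly when it has positive logarithmic capacity (Corollary \ref{cor:cantor}).

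The sufficient conditions follow quickly from interpolation inequalities of the kind used in \cite{LWYZ,LW}. The main work lies in their necessity, which rests on a stochastic mechanism. The martingale integrand acts as a control in the drift of the backward equation. Between two observations, we use it to exchange a high frequency state for a random low frequency one. This costs much less than carrying the high frequencies across the gap. During the observations, we screen the state from the control region. A counting argument shows that these two operations either hide a solution on all of $E$, or produce a sequence in $E$ with large gaps. The exchange uses the moment method of \cite{FR}. The screening draws on the use of heat kernel bounds in \cite{Miller}, and on the failure of null controllability on a half-line \cite{MZ}.

Section 2 contains the abstract results. In Section 3, we apply them to stochastic heat and higher order equations (Section 3.1) and to a stochastic degenerate equation (Section 3.2), and we compute $\kappa$ for some time sets (Section 3.3).

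\section{An abstract equation}

We begin with the notation. Let $\{W(t)\}_{t\ge0}$ be a one dimensional Brownian motion on $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\{\cF_t\}_{t\ge0}$. Let $H$ and $U$ be separable complex Hilbert spaces. For a random vector $\xi$, we write $\|\xi\|$ for its mean square norm. Our examples have real coefficients, so the results hold equally for real valued solutions.

Let $A\le0$ be self-adjoint on $H$ with compact resolvent, and set $S(t)=e^{tA}$. Let $\cE_\lambda$ be the spectral projection of $-A$ on $[0,\lambda]$, and $\cE_\lambda^\perp=I-\cE_\lambda$. On $\cE_\lambda H$, the operator $S(t)$ is defined for all real $t$. Let $B\in\mathcal L(U,H)$ with $\|B\|\le1$, and let $F$ be a bounded, strongly progressively measurable $\mathcal L(H)$-valued process. Fix $T>0$ and $\gamma\in(0,1)$, and put
\[
p=\frac{\gamma}{1-\gamma},\qquad A_\gamma=(-A)^\gamma,\qquad
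\|F\|_\rho=\operatorname*{ess\,sup}_{\Omega\times(0,T)}\ \sup_{0\le\sigma\le\rho}\|e^{\sigma A_\gamma}F^*e^{-\sigma A_\gamma}\|.
\]

Consider the forward equation with impulses in the drift,
\begin{equation}\label{forward}
dy=Ay\,dt+\sum_nBu_n\,\delta_{t_n}(dt)+F(t)y\,dW(t),\qquad y(0^-)=y_0\in H,
\end{equation}
where $u_n\in L^2_{\cF_{t_n}}(\Omega;U)$ and $\sum_n\|u_n\|<\infty$. Its adjoint is
\begin{equation}\label{backward}
dz=-Az\,dt-F(t)^*Z\,dt+Z\,dW(t),\qquad z(T)=\eta\in L^2_{\cF_T}(\Omega;H).
\end{equation}
Both are well posed in the mild sense (see \cite{LZ}), and
\begin{equation}\label{duality}
\E\langle y(T),\eta\rangle=\langle y_0,z(0)\rangle+\sum_n\E\langle u_n,B^*z(t_n)\rangle.
\end{equation}

\begin{definition}
A set $E\subset[0,T]$ is \emph{observable} if there is $C$ such that
\begin{equation}\label{obs}
\|z(0)\|\le C\sup_{t\in E}\|B^*z(t)\|
\end{equation}
for all solutions of \eqref{backward}. The equation \eqref{forward} is \emph{null controllable from $E$} if for each $y_0$ there are instants $t_n\in E$ and controls $u_n$ as above with $y(T)=0$ a.s.
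\end{definition}

By \eqref{duality} and the uniform boundedness principle, null controllability from $E$ implies that $E$ is observable. Passing to the closure of $E$ does not affect \eqref{obs}, since $z$ is continuous in mean square. Nor does it affect \eqref{index}, since an increasing sequence in $\overline E$ can be moved into $E$ while each gap is at most halved.

For the positive results we use one of two conditions. The second contains the spectral-like condition of \cite{LWYZ}.

\smallskip\noindent
{\bf(H1)} There are $\rho,K>0$ and $\theta\in(0,1)$ such that $\|F\|_\rho<\infty$ and
\begin{equation}\label{smallness}
\|f\|\le K\|B^*f\|^\theta\|e^{\rho A_\gamma}f\|^{1-\theta}\quad\text{for all }f\in\mathcal D(e^{\rho A_\gamma}).
\end{equation}

\noindent
{\bf(H2)} There are $N,K>0$ such that $\|F\|_\rho\le Ke^{K\rho}$ for all $\rho>0$ and
\begin{equation}\label{spectral}
\|\cE_\lambda f\|\le Ne^{N\lambda^\gamma}\|B^*\cE_\lambda f\|\quad\text{for all }f\in H,\ \lambda>0.
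\end{equation}

\begin{theorem}\label{thm:suff}
The equation \eqref{forward} is null controllable from $E$ in each of the following cases.
\begin{enumerate}
\item[(i)] {\bf(H1)} holds and $p\,\kappa(E)<-\log(1-\theta)$.
\item[(ii)] {\bf(H2)} holds and $E$ contains a sequence with $t_{n+1}-t_n\ge c\,(n!)^{-1/p}$ for some $c>0$. Such a sequence exists if $\kappa^*(E)<1/p$.
\end{enumerate}
\end{theorem}

For the negative results, $F\in\mathcal L(H)$ is deterministic and independent of time. The first condition says that some region away from the sensor also satisfies a spectral inequality. The other two say that the noise connects high frequencies to low ones.

\smallskip\noindent
{\bf(S)} There are $c,N,K>0$ and an orthogonal projection $\Pi$ on $H$ such that, for $f\in H$, $\lambda>0$ and $0<t\le1$,
\[
\|\cE_\lambda f\|\le Ke^{Nc^{1-\gamma}\lambda^\gamma}\|\Pi\cE_\lambda f\|,\qquad
\|B^*S(t)\Pi\|\le Ke^{-ct^{-p}}.
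\]

\noindent
{\bf(T1)} There are $a,K>0$ and $V=\cE_{\mu_0}H\ne\{0\}$ such that, for each $\tau\in(0,1]$, there is a linear map $H\ni f\mapsto Z\in L^2(0,\tau;V)$ of norm at most $Ke^{a\tau^{-p}}$ with
\[
S(\tau)f-\int_0^\tau S(s)F^*Z(s)\,ds\in V.
\]

\noindent
{\bf(T2)} There are $K>0$, increasing numbers $\mu_j$ with $K^{-1}\le\mu_j^\gamma/(j+1)\le K$, and linear maps $R_j:V_{j+1}\to V_j$, where $V_j=\cE_{\mu_j}H$ and $j\ge0$. They satisfy $\|R_j\|\le K$ and $f-F^*R_jf\in V_j$ for $f\in V_{j+1}$. In this case we set $V=V_0$ and assume $V\ne\{0\}$.

\begin{theorem}\label{thm:nec}
Suppose that $F$ is constant and {\bf(S)} holds.
\begin{enumerate}
\item[(i)] Under {\bf(T1)}, there is $\kappa_0<\infty$ such that $\kappa(E)\le\kappa_0$ for every observable set $E$.
\item[(ii)] Under {\bf(T2)}, every observable set $E$ satisfies $\kappa^*(E)\le1/p$.
\end{enumerate}
\end{theorem}

The first lemma is an energy estimate in the manner of \cite{FT}. For the heat equation on a torus, a version of it is in \cite[Section 2]{LW}.

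\begin{lemma}\label{lem:energy}
If $\rho\ge0$ and $\|F\|_\rho<\infty$, then for $t<s$,
\[
\|e^{\rho A_\gamma}z(t)\|\le\exp\Big(\rho^{1+p}(s-t)^{-p}+\tfrac12\|F\|_\rho^2(s-t)\Big)\|z(s)\|.
\]
\end{lemma}

\begin{proof}
Let $(z^\lambda,Z^\lambda)$ solve \eqref{backward} in $\cE_\lambda H$, with $\cE_\lambda F^*$ in place of $F^*$ and $z^\lambda(s)=\cE_\lambda z(s)$. The difference $\cE_\lambda z-z^\lambda$ solves the same equation with zero terminal value and the extra drift $-\cE_\lambda F^*\cE^\perp_\lambda Z$. This drift tends to zero in $L^2$, so $z^\lambda(t)\to z(t)$.

Put $\nu=\rho/(s-t)$, $X(r)=e^{\nu(s-r)A_\gamma}z^\lambda(r)$ and $Y(r)=e^{\nu(s-r)A_\gamma}Z^\lambda(r)$. Since $\nu x^\gamma-x\le\nu^{1+p}$ for $x\ge0$, It\^o's formula gives
\[
\frac{d}{dr}\|X\|^2\ge-2\nu^{1+p}\|X\|^2-2\|F\|_\rho\|X\|\|Y\|+\|Y\|^2\ge-\big(2\nu^{1+p}+\|F\|_\rho^2\big)\|X\|^2.
\]
Integrate over $(t,s)$, let $\lambda\to\infty$ and use Fatou's lemma.
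\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
In case (i), choose $t_n\in E$ with $(t_{n+1}-t_n)^{-p}\le Ce^{sn}$, where $e^s(1-\theta)<1$. Put $\rho_n=\rho$ and $\e_n=1-\theta$. In case (ii), take the given sequence and put $\rho_n=2Nn$ and $\e_n=1/(2n)$. In both cases,
\begin{equation}\label{onestep}
\|f\|\le C\|B^*f\|^{1-\e_n}\|e^{\rho_nA_\gamma}f\|^{\e_n},
\end{equation}
with $C$ independent of $n$. Indeed, \eqref{spectral} gives
\[
\|f\|\le(N+1)e^{N\lambda^\gamma}\big(\|B^*f\|+e^{-\rho_n\lambda^\gamma}\|e^{\rho_nA_\gamma}f\|\big),
\]
and it remains to balance the two terms by the choice of $\lambda$. By H\"older's inequality, \eqref{onestep} also holds for random $f$.

Write $a_n=\|z(t_n)\|$ and $g_n=\|B^*z(t_n)\|$. Lemma \ref{lem:energy} yields
\[
a_n\le e^{L_n}g_n^{1-\e_n}a_{n+1}^{\e_n},
\]
with $L_n=Ce^{sn}$ in case (i) and $L_n=C(n^pn!+e^{Cn})$ in case (ii). Let $w_1=1$ and $w_{n+1}=\e_nw_n$. In both cases $\sum w_nL_n<\infty$. Iteration and the weighted arithmetic-geometric mean inequality give
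\[
a_1\le C\Big(\sum_{i\le n}(w_i-w_{i+1})g_i+w_{n+1}a_{n+1}\Big).
\]
The $a_n$ are bounded and $\|z(0)\|\le Ca_1$. Hence
\begin{equation}\label{weighted}
\|z(0)\|\le C\sum_nw_n\|B^*z(t_n)\|,\qquad\sum_nw_n<\infty.
\end{equation}
Thus $(w_n^{1/2}B^*z(t_n))_n\mapsto-\langle z(0),y_0\rangle$ is a bounded linear functional on a subspace of $\bigoplus_nL^2_{\cF_{t_n}}(\Omega;U)$. Let $(v_n)$ represent it, and put $u_n=w_n^{1/2}v_n$. Then $\sum\|u_n\|\le C\|y_0\|$, and $y(T)=0$ by \eqref{duality}.
\end{proof}

\begin{remark}
The estimate \eqref{weighted} depends only on lower bounds for the gaps, and it contains the inequality of \cite{LWYZ}. If $|E|>0$, let $X(s)=\inf\{t:|E\cap(0,t)|\ge s\}$ and $t_n=X(s+(1-1/n)|E|/2)$. Integration over $0<s<|E|/2$ gives $\|z(0)\|\le C\int_E\|B^*z(t)\|\,dt$.

For the scalar noise of \cite{LWYZ}, the norm $\|F\|_\rho$ does not depend on $\rho$. One may then take $\rho_n=Ne^{3pn}$ and $\e_n=N/\rho_n$ above, and even the gaps $e^{-n^2}$ are admissible. So the obstructions in Theorem \ref{thm:nec} are produced by the noise.
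\end{remark}

We turn to Theorem \ref{thm:nec}. For the rest of this section, $F$ is constant and {\bf(T1)} or {\bf(T2)} holds. Then \eqref{backward} makes sense beyond time $T$. We extend it to $[-1,0]$ by setting $\cF_t=\cF_0$ and $Z=0$ there. By Lemma \ref{lem:energy} with $\rho=0$, there is $C_0\ge1$ such that
\begin{equation}\label{stable}
\|z(r)\|\le C_0\|z(s)\|,\qquad-1\le r\le s\le T+1.
\end{equation}
The next lemma moves a state into $V$.

\begin{lemma}\label{lem:transfer}
Let $t\ge0$, $\tau\in(0,1]$, $M\ge1$ and $f\in L^2_{\cF_t}(\Omega;H)$. There is a solution on $[t,t+\tau]$ with $z(t+\tau)\in V$ a.s. and
\[
\|z(t)-S(\tau)f\|\le e^{-M}\|f\|,\qquad\|z(t+\tau)\|\le e^{\Theta(M,\tau)}\|f\|.
\]
Here $\Theta=C+a\tau^{-p}$ under {\bf(T1)}, and $\Theta=C(M+\tau^{-p})\log(M+\tau^{-p})$ under {\bf(T2)}.
\end{lemma}

\begin{proof}
Let $V'=\cE_\mu H$, $\delta\le1$ and $t'=t+\delta$. Suppose that $\xi\in H$ and $Z\in L^2(t,t';V')$ are $\cF_t$-measurable and square integrable, and that
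\[
\xi':=\xi-\int_t^{t'}S(s-t)F^*Z(s)\,ds\in V'.
\]
Then
\[
z(r)=S(t-r)\xi'+\int_r^{t'}S(s-r)F^*Z(s)\,ds+\int_t^rS(s-r)Z(s)\,dW(s)
\]
is an adapted solution on $[t,t']$, with integrand $Z$. It satisfies
\begin{equation}\label{move}
z(t)=\xi,\quad z(t')\in V',\quad\|z(t')\|\le e^{\mu\delta}\big(\|\xi\|+(1+\|F\|)\|Z\|_{L^2(\Omega\times(t,t'))}\big).
\end{equation}
Under {\bf(T1)}, we apply this once, with $\xi=S(\tau)f$, $\delta=\tau$ and $V'=V$.

Under {\bf(T2)}, let $n\ge1$ be least with $\mu_n\ge M/\tau$. Put $\delta=\min(1/\mu_n,\tau/n)$ and $X=M+\tau^{-p}$. Then $n\le C(M/\tau)^\gamma\le CX$ and $\log(1/\delta)\le C\log X$. If $\xi\in V_{j+1}$ with $j<n$, the choice $Z(s)=\delta^{-1}R_jS(t-s)\xi$ gives $\xi'\in V_j$. By \eqref{move}, we pass from $V_{j+1}$ to $V_j$ in time $\delta$, and the norm is multiplied by at most $C\delta^{-1/2}$. Start from $\cE_{\mu_n}S(\tau)f$, which is within $e^{-M}\|f\|$ of $S(\tau)f$. Make $n$ such steps, and then continue in $V$ with $Z=0$.
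\end{proof}

We say that $V$ is \emph{screened with data $(D,h,M,M')$} if there is a linear map $V\ni v\mapsto f\in H$ such that
\[
\|S(D+h)f-v\|\le e^{-M}\|v\|,\qquad\sup_{0<s\le h}\|B^*S(s)f\|\le e^{-M}\|v\|,\qquad\|f\|\le e^{M'}\|v\|.
\]
Thus, after a preparation of length $D$, the backward solution is almost invisible for a time $h$.

\begin{lemma}\label{lem:long}
Assume {\bf(S)} and let $\e\in(0,1]$. There is $L'=L'(\gamma,N,\e)$ such that, for all large $M$, the space $V$ is screened with data $(L'h,h,M,\e M)$, where $h=(c/(3M))^{1/p}$.
\end{lemma}

\begin{proof}
Define $\lambda$ by $Nc^{1-\gamma}\lambda^\gamma=\e M/2$, and put $L'=2\cdot3^{1/p}(2N/\e)^{1/\gamma}$. Then $D=L'h$ satisfies $\lambda D=2M$. For large $M$ we have $V\subset\cE_\lambda H$. Take
\[
f=\Pi(\cE_\lambda\Pi\cE_\lambda)^{-1}S(-D-h)v,
\]
the inverse being taken on $\cE_\lambda H$. By {\bf(S)}, $\|f\|\le Ce^{\e M/2}\|v\|\le e^{\e M}\|v\|$. Moreover, $S(D+h)f-v=S(D+h)\cE_\lambda^\perp f$ has norm at most $e^{-2M}\|f\|$. Finally, $\|B^*S(s)f\|\le Ke^{-3M}\|f\|$ for $0<s\le h$.
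\end{proof}

Fix a closed set $E\subset[0,T]$ and a unit vector $v_0\in V$, and put $C_1=\mu_0(T+2)$. We say that $(t,m)$ is \emph{reached with error $\er$} if some solution on $[-1,t]$ satisfies
\[
z(t)\in V\ \text{a.s.},\quad\|z(t)\|\le e^m,\quad\|z(-1)-v_0\|\le\er,\quad\sup_{r\in E,\ r\le t}\|B^*z(r)\|\le\er.
\]
We call $m$ the level. The property persists when the level is increased.

\begin{lemma}\label{lem:step}
Let $(t,m)$ be reached with error $\er$, where $m$ is large in terms of $C_0$ and $C_1$. Let $V$ be screened with data $(D,h,M,M')$, where $h\le1$ and $M\ge3m$. Suppose that $\beta\in[0,T]$, $\tau>0$, and
\[
t+D\le\beta\le\alpha,\qquad\alpha+\tau\le\beta+h,\qquad E\cap(t,\alpha+\tau]\subset[\beta,\alpha].
\]
Then $\big(\alpha+\tau,\ m+C_1+M'+\Theta(M+M',\tau)\big)$ is reached with error $\er+e^{-m}$.
\end{lemma}

\begin{proof}
Continue $z$ in $V$, with $Z=0$, up to time $\beta-D$. Put $v=z(\beta-D)$, so that $\|v\|\le e^{m+C_1}$, and let $f$ be given by the screening map. Then $\phi(r)=S(\beta+h-r)f$ is an adapted solution on $[\beta-D,\alpha]$ with $Z=0$. Also $\phi(\alpha)=S(\tau)f_1$ with $\|f_1\|\le e^{M'}\|v\|$.

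Lemma \ref{lem:transfer}, with $M+M'$ in place of $M$, gives a solution $\tilde z$ on $[\alpha,\alpha+\tau]$. It ends in $V$ at the stated level, and $\|\tilde z(\alpha)-\phi(\alpha)\|\le e^{-M}\|v\|$. Extend $\tilde z$ to $[-1,\alpha]$ by solving the backward equation. By \eqref{stable},
\begin{align*}
\|\tilde z(r)-\phi(r)\|&\le C_0e^{-M}\|v\|&&\text{on }[\beta-D,\alpha],\\
\|\tilde z(r)-z(r)\|&\le C_0(C_0+1)e^{-M}\|v\|&&\text{on }[-1,\beta-D].
\end{align*}
On $[\beta,\alpha]$ we have $\|B^*\phi(r)\|\le e^{-M}\|v\|$. The error therefore grows by at most $C_0(C_0+1)e^{C_1-2m}\le e^{-m}$.
\end{proof}

Each application of Lemma \ref{lem:step} must end in a gap of $E$. The next lemma finds a gap, and shows that a short one is preceded by many points of $E$.

\begin{lemma}\label{lem:gap}
Suppose that $\kappa(E)>0$. Let $\beta\in E$, $\ell>0$, and let $J\ge1$ be an integer. There are an integer $i\ge0$ and $\alpha\ge\beta$ such that, with $\tau=4^{-i}\ell/(8J)$,
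\[
(\alpha,\alpha+2\tau)\subset(\beta,\beta+\ell)\setminus E.
\]
Moreover, $E\cap[\beta,\alpha]$ contains $iJ$ points with $s_{l+1}-s_l\ge4^{-l/J}\ell/(4J)$ for $1\le l<iJ$.
\end{lemma}

\begin{proof}
Split $(\beta,\beta+\ell)$ into consecutive intervals $I_0,I_1,\dots$ with $|I_i|=2^{-i-1}\ell$. Divide $I_i$ into $2^{i+1}J$ open cells of length $4^{-i}\ell/(4J)$. Starting with $I_0$, and for as long as all cells of $I_i$ meet $E$, pick one point of $E$ in each odd-numbered cell.

If the $l$th point lies in $I_{i'}$, then $(2^{i'}-1)J<l$. Its distance to the next point is therefore at least $\max(4^{-l/J},(l+1)^{-2})\,\ell/(4J)$. Since $\kappa(E)>0$, the process stops at some $I_i$, which has a cell $(\alpha,\alpha+2\tau)$ disjoint from $E$. By then, $(2^i-1)J\ge iJ$ points have been picked.
\end{proof}

Given $\sigma>0$, call $(t,m)$ \emph{free} if $E\cap(t,t+\sigma m^{-1/p})=\emptyset$. We write $\varphi^n$ for the $n$th iterate of a function $\varphi$.

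\begin{proposition}\label{prop:count}
Let $E$ be observable, let $\sigma,c',C'>0$, and let $\varphi(m)\ge m+1$ for large $m$. Assume the following for all large $m$. Whenever $(t,m)$ is free, is reached with error $\er$, and $E\cap(t,\infty)\ne\emptyset$, there are $n\ge1$, $t'\le T+1$ and points $s_1<\dots<s_n$ in $E\cap(t,t']$ such that
\begin{enumerate}
\item[(a)] $(t',\varphi^n(m))$ is free and is reached with error $\er+C'e^{-m}$;
\item[(b)] $s_{l+1}-s_l\ge c'\varphi^l(m)^{-1/p}$ for $1\le l<n$.
\end{enumerate}
Then, for some $m_0$, the set $E$ contains an infinite sequence with
\[
t_{n+1}-t_n\ge\min(c',\sigma)\,\varphi^n(m_0)^{-1/p}.
\]
\end{proposition}

\begin{proof}
For large $m_0$, the pair $(-1,m_0)$ is free and is reached with error $0$. Apply the assumption repeatedly. The total error never exceeds $\er_0=2C'e^{-m_0}$.

Suppose that after finitely many stages no point of $E$ is left. Restrict the solution to $[0,T]$, or continue it in $V$ up to $T$. We get
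\[
\|z(0)\|\ge\|z(-1)\|\ge1-\er_0,\qquad\sup_{t\in E}\|B^*z(t)\|\le\er_0.
\]
For large $m_0$, this contradicts \eqref{obs}. So there are infinitely many stages, and we concatenate their points. Gaps within a stage are bounded below by (b), and gaps between stages by the freeness in (a).
\end{proof}

With these tools we can prove the necessary conditions.

\begin{proof}[Proof of Theorem \ref{thm:nec}]
We may assume that $E$ is closed and $\kappa(E)>0$, since $\kappa(E)=0$ implies $\kappa^*(E)=0$. Take $L'$ from Lemma \ref{lem:long} with $\e=1$. Put $h=(c/(9m))^{1/p}$ and $\sigma=L'(c/9)^{1/p}$. For large $m$, the space $V$ is screened with data $(\sigma m^{-1/p},h,3m,3m)$.

Let $(t,m)$ be as in Proposition \ref{prop:count}, and let $\beta$ be the first point of $E$ after $t$. Apply Lemma \ref{lem:gap} with $\ell=h$ and $J=1$, and note that $\tau^{-p}\le C4^{ip}m$. By Lemma \ref{lem:step}, the pair $(\alpha+\tau,m')$ is free and is reached with error $\er+e^{-m}$, where
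\[
m'=\max\big(4m+C_1+\Theta(6m,\tau),\ \sigma^p\tau^{-p}\big).
\]
Put $n=\max(i,1)$. There is $C_2\ge4^p$, independent of $E$, such that $m'\le C_2^nm$ under {\bf(T1)} and $m'\le C_2^nm\log m$ under {\bf(T2)}. So Proposition \ref{prop:count} applies with $\varphi(m)=C_2m$ or $\varphi(m)=C_2m\log m$, respectively. The points are those of Lemma \ref{lem:gap}, or the single point $\beta$ if $i=0$.

In the first case, $\kappa(E)\le p^{-1}\log C_2$. In the second, $x_n=\log\varphi^n(m_0)$ satisfies $x_{n+1}=x_n+\log(C_2x_n)$. This gives successively $x_n=O(n^2)$, $x_n=O(n\log n)$ and $x_n\le(1+o(1))\,n\log n$. Hence $\kappa^*(E)\le1/p$.
\end{proof}

\section{Applications}

In this section, $H=U$ is an $L^2$ space and $B=\chi_G$, where $G$ has positive measure. The operator $F(t)$ is multiplication by a real, progressively measurable function $b(t,x)$. We recall the following propagation of smallness. It comes from \cite{Ves}, or \cite[Theorem 4]{AEWZ}, and a chain of balls; the periodic form is \cite[Proposition 3.2]{LW}.

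\begin{lemma}\label{lem:small}
Let $X$ be $\T^d$ or $[-1,1]$, let $\mathcal O$ be a complex neighborhood of $X$, and let $G\subset X$ have positive measure. There are $K>0$ and $\theta\in(0,1)$ such that every bounded holomorphic function $f$ on $\mathcal O$ satisfies
\[
\|f\|_{L^2(X)}\le K\|f\|_{L^2(G)}^\theta\big(\sup\nolimits_{\mathcal O}|f|\big)^{1-\theta}.
\]
\end{lemma}

\subsection{Stochastic heat and higher order parabolic equations}

Let $\T=\mathbb R/2\pi\mathbb Z$, and give $\T^d$ its normalized measure. Fix an integer $k\ge1$, and consider
\begin{equation}\label{torus}
dy=-(-\Delta)^ky\,dt+\sum_n\chi_Gu_n\,\delta_{t_n}(dt)+b(t,x)y\,dW(t)\quad\text{on }\T^d.
\end{equation}
This is the heat equation for $k=1$ and the fourth order equation for $k=2$. We put $q=2k$, so that $\gamma=1/q$ and $p=1/(q-1)$. We call $b$ \emph{analytic} if, for some $\rho>0$, the sum $\sum_{l\in\mathbb Z^d}e^{\rho|l|}|\hat b(t,l)|$ is essentially bounded on $\Omega\times(0,T)$.

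The main result of the paper is the following characterization.

\begin{theorem}\label{thm:main}
Let $d,k\ge1$, and let $E\subset[0,T]$ be any set. The following are equivalent.
\begin{enumerate}
\item[(i)] The equation \eqref{torus} is null controllable from $E$ for every analytic $b$ and every $G$ of positive measure.
\item[(ii)] The set $E$ is observable for every analytic $b$ and every $G$ of positive measure.
\item[(iii)] $\kappa(E)=0$.
\end{enumerate}
More precisely, for each $\e>0$ there are an integer $Q$ and $r>0$ such that, for
\begin{equation}\label{example}
b(x)=\frac1{5-4\cos Qx_1},\qquad G=\{|x_1|<r\},
\end{equation}
no set with $\kappa(E)>\e$ is observable.
\end{theorem}

\begin{theorem}\label{thm:fixed}
Let $d=1$, and let $G$ have positive measure and not be dense. Let $b=b(x)$ be a nonconstant deterministic quotient of real trigonometric polynomials, whose denominator does not vanish on $\T$.
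\begin{enumerate}
\item[(i)] Suppose that $b$ is not a trigonometric polynomial. There are $0<\kappa_1\le\kappa_2<\infty$ such that \eqref{torus} is null controllable from $E$ if $\kappa(E)<\kappa_1$, and $E$ is not observable if $\kappa(E)>\kappa_2$.
\item[(ii)] Suppose that $b$ is a trigonometric polynomial. Then \eqref{torus} is null controllable from $E$ if $\kappa^*(E)<2k-1$, and $E$ is not observable if $\kappa^*(E)>2k-1$. For $s>0$, the set $\{T-T(n!)^{-s}:n\ge1\}$ is observable if and only if $s\le2k-1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The geometric sequence $\{T-Te^{-sn}\}$ has $\kappa=s$. It is admissible for the deterministic heat equation \cite{BM}, but it fails for \eqref{example} when $\e<s$. In Theorem \ref{thm:fixed}, we do not determine the best $\kappa_1$ and $\kappa_2$, and we do not classify all sets with $\kappa^*(E)=2k-1$.
\end{remark}

We first check the conditions of Section 2. Since $A_\gamma$ is the Fourier multiplier $|l|$, Young's inequality gives $\|F\|_\rho\le\operatorname{ess\,sup}\sum_le^{\rho|l|}|\hat b(t,l)|$. A function $f\in\mathcal D(e^{\rho A_\gamma})$ extends to a fixed complex neighborhood of $\T^d$, where it is bounded by $C\|e^{\rho A_\gamma}f\|$. So Lemma \ref{lem:small} gives \eqref{smallness}, and applying this to $\cE_\lambda f$ gives \eqref{spectral}. Therefore {\bf(H1)} holds for analytic $b$, and {\bf(H2)} holds for trigonometric polynomials.

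From now on $d=1$ and $e_j(x)=e^{ijx}$.

\begin{lemma}\label{lem:S}
Condition {\bf(S)} holds if $G$ is not dense. Moreover, there are $c_0,N_0>0$, depending only on $k$, with the following property. For each $c\in(0,c_0]$ there is $r>0$ such that {\bf(S)} holds with the constants $c$ and $N_0$ whenever $G\subset[-r,r]$.
\end{lemma}

\begin{proof}
On the line, the kernel of $S(t)$ is bounded by $Ct^{-1/q}\exp(-2c_1|x|^{1+p}t^{-p})$ with $c_1=c_1(k)>0$; see \cite{Davies}. By periodization, if $G'\subset\T$ is at distance at least $r$ from $G$, then
\[
\|\chi_GS(t)\chi_{G'}\|\le C\exp(-c_1r^{1+p}t^{-p}).
\]
For the first claim, take $\Pi=\chi_{G'}$ with $G'$ an arc away from $\overline G$, and use \eqref{spectral} for $G'$.

For the second, let $r\le\pi/10$, $G'=\T\setminus[-2r,2r]$ and $c=c_1r^{1+p}$. We use the Remez inequality \cite[Theorem 5.1.2]{BE}: a real trigonometric polynomial $f$ of degree $n$ which is bounded by $1$ outside a set of length $s\le\pi/2$ satisfies $\|f\|_\infty\le e^{4ns}$. By Chebyshev's inequality, $|f|\le(2\pi/r)^{1/2}\|\Pi f\|$ outside a set of length $5r$. Hence $\|f\|\le(2\pi/r)^{1/2}e^{20rn}\|\Pi f\|$, and this extends to complex $f$. As $r=(c/c_1)^{1-\gamma}$, we may take $N_0=20c_1^{\gamma-1}$.
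\end{proof}

\begin{lemma}\label{lem:T1}
Let $b=b(x)$ be real and bounded. Suppose that there are an integer $Q\ge1$, a complex number $0<|\varrho|<1$ and trigonometric polynomials $P,P_1$ such that
\[
bP=P_1+(1-\varrho e^{iQx})^{-1}.
\]
Then {\bf(T1)} holds with $a=a_0Q^{-qp}$, where $a_0$ depends only on $k$ and $|\varrho|$.
\end{lemma}

\begin{proof}
Let $V$ consist of the trigonometric polynomials of degree at most $2Q+\max(\deg P,\deg P_1)$. Given $f=\sum f_je_j$, we look for
\[
Z(s)=\sum_{Q<j\le2Q}\big(\zeta_j(s)Pe_j+\zeta_{-j}(s)\overline Pe_{-j}\big).
\]
Modulo $V$, we have $bPe_j=\sum_{l\ge0}\varrho^le_{j+Ql}$, and the conjugate identity holds for $b\overline Pe_{-j}$. So it suffices to solve
\begin{equation}\label{moments}
\varrho^l\int_0^\tau e^{-s(j+Ql)^q}\zeta_j(s)\,ds=e^{-\tau(j+Ql)^q}f_{j+Ql},\qquad l\ge0,
\end{equation}
and the analogous problem for $\zeta_{-j}$. Put $\tau'=Q^q\tau$ and $\nu_l=j/Q+l$, so that $\nu_0\in(1,2]$.

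Let $\Psi_l(w)=\prod_{l'\ne l}(1-w/\nu_{l'}^q)=\sum_nc_{l,n}w^n$. Since $\nu_{l'}\ge l'+1$, we have $|\Psi_l(w)|\le\exp(C|w|^{1/q})$. Cauchy's estimate on $|w|=n^q$ gives $|c_{l,n}|\le e^{Cn}n^{-qn}$ for $n\ge1$. By the product formula for the Gamma function,
\[
|\Psi_l(\nu_l^q)|\ge\prod_{l'\ne l}\Big|1-\frac{\nu_l^2}{\nu_{l'}^2}\Big|
=\frac{l!\,\Gamma(\nu_0)^2\,\nu_l}{2\,\Gamma(l+2\nu_0)}\ge\frac1{4(l+3)^2}.
\]

Let $\psi(s)=\exp(-a_1s^{-p}-a_1(\tau'-s)^{-p})$ on $(0,\tau')$, and put $\delta=\min(s,\tau'-s)$. Cauchy's estimate on the disc with center $s$ and radius $\delta/2$ gives
\[
|\psi^{(n)}(s)|\le n!\,(2/\delta)^ne^{-a_1\delta^{-p}/2}\le(Ca_1^{-1/p})^nn^{qn},\qquad n\ge1.
\]
Fix $a_1=a_1(k)$ so large that $|c_{l,n}\psi^{(n)}|\le2^{-n}$. Then $\psi_l=\sum_nc_{l,n}\psi^{(n)}$ satisfies $|\psi_l|\le2$. Integration by parts shows that
\[
\int_0^{\tau'}e^{-ws}\psi_l(s)\,ds=\Psi_l(w)\tilde\psi(w),\qquad\tilde\psi(w)=\int_0^{\tau'}e^{-ws}\psi(s)\,ds.
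\]
Restricting the last integral to $[\tau'/4,\tau'/2]$, we get $\tilde\psi(w)\ge\frac14\tau'\exp(-\tau'w/2-C\tau'^{-p})$ for $w\ge0$. Therefore
\[
\zeta_j(s)=Q^q\sum_{l\ge0}\frac{e^{-\tau'\nu_l^q}f_{j+Ql}}{\varrho^l\,\Psi_l(\nu_l^q)\,\tilde\psi(\nu_l^q)}\,\psi_l(Q^qs)
\]
solves \eqref{moments}, and
\[
|\zeta_j(s)|\le\frac{32Q^q}{\tau'}e^{C\tau'^{-p}}\|f\|\sum_{l\ge0}(l+3)^2|\varrho|^{-l}e^{-\tau'l^q/2}\le Ke^{a_0\tau'^{-p}}\|f\|.
\]
In the last step we used $C'l-\tau'l^q/2\le C''\tau'^{-p}$. The constant $K$ may depend on $Q$, but $a_0$ does not.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
The positive statements follow from Theorem \ref{thm:suff}, and {\bf(S)} holds by Lemma \ref{lem:S}.

In case (i), $b$ is a rational function of $e^{ix}$ with a finite nonzero pole. Since $b$ is real on $\T$, it has a pole $1/\varrho$ outside the unit disc. Multiply $b$ by a polynomial which makes this pole simple and removes all other finite nonzero poles. After normalization, we obtain the hypothesis of Lemma \ref{lem:T1} with $Q=1$. Now use Theorem \ref{thm:nec}(i).

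In case (ii), let $b$ have degree $n_0\ge1$. Let $V_j$ consist of the trigonometric polynomials of degree at most $n_0+j$. Then {\bf(T2)} holds with $R_j=0$ on $V_j$ and $R_je_{\pm(n_0+j+1)}=e_{\pm(j+1)}/\hat b(\pm n_0)$. Now use Theorem \ref{thm:nec}(ii). The set in the last assertion has $\kappa^*=s$, and its gaps are at least $c\,(n!)^{-s}$. So the endpoint $s=2k-1$ is covered by Theorem \ref{thm:suff}(ii).
\end{proof}

Theorem \ref{thm:main} needs one more ingredient. Lemma \ref{lem:long} requires a preparation much longer than the time spent hidden. This cannot carry us past the limit of a geometric sequence with ratio close to $1$. The next lemma allows a short preparation.

\begin{lemma}\label{lem:short}
For every $L\ge1$ there is $\Lambda\ge1$ with the following property. Let $M\ge\Lambda$, $h=\Lambda^{-q}M^{-1/p}$, and let $j$ be an integer with $|j|\le M$. Then there is a trigonometric polynomial $f$ such that
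\[
\|S(h+h/L)f-e_j\|\le e^{-M},\qquad
\sup_{0\le s\le h,\ |x|\le\Lambda^{-2}}|S(s)f(x)|\le e^{-M},\qquad\|f\|\le e^{\Lambda M}.
\]
\end{lemma}

\begin{proof}
Suppose not. For each large $\Lambda$, choose $M$ and $j$ for which no such $f$ exists. Put $D=h/L$ and $\mu=\Lambda M$, so that $h\mu^q=M$. Put also $\mu'=\Lambda^{1/(2q)}\mu$.

\emph{Step 1: Duality.} If $\sum_{|l|\le\mu'}|c_l|\le e^{-M}$, then $f=S(-h-D)(e_j-\sum c_le_l)$ satisfies the first inequality. It also satisfies the third, because $\|f\|\le2\exp(2\Lambda^{1/2}M)$. So it violates the second. By the Hahn--Banach theorem, there is a measure $u$ on $[0,h]\times[-\Lambda^{-2},\Lambda^{-2}]$, of total variation at most $1$, such that the entire function
\[
Y(\xi)=\int e^{(D+s)\xi^q+ix\xi}\,du(s,x)
\]
satisfies
\begin{equation}\label{HB}
|Y(j)|\ge e^{-M}\Big(1+\max_{l\in\mathbb Z,\ |l|\le\mu'}|Y(l)|\Big).
\end{equation}
The subharmonic function $g(\zeta)=M^{-1}\log|Y(\mu\zeta)|$ satisfies
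\begin{equation}\label{growth}
g(\zeta)\le L^{-1}\Re\zeta^q+\max(\Re\zeta^q,0)+|\zeta|/\Lambda.
\end{equation}
Since $|j/\mu|\le1/\Lambda$, it follows that $-1\le g(j/\mu)\le1$. By \eqref{HB}, $|Y(l)|\le e^{2M}$ for all integers $|l|\le\mu'$.

\emph{Step 2: A bound on the real axis.} Fix $R\ge2$, and let $\Lambda$ be large in terms of $R$. Given $\xi\in[0,R\mu]$, interpolate $Y$ at the $n=\lceil M\rceil$ consecutive integers starting at $\lfloor\xi\rfloor$. These integers do not exceed $\mu'$. At $\xi$, the Lagrange basis polynomials are bounded by the numbers $\binom{n-1}{i}$, whose sum is at most $2^M$. By \eqref{growth} and Hermite's formula on the circle $|w-\xi|=\mu$, the remainder is at most
\[
e^{C_RM}\Big(\frac n{\mu-n}\Big)^n\le1.
\]
Hence $|Y(\xi)|\le2^Me^{2M}+1\le e^{3M}$, that is, $g\le3$ on $[0,R]$.

\emph{Step 3: The maximum principle.} Consider $\tilde g(w)=g(w^{1/q})$ on the upper half-disc of radius $R$. By Step 2 and \eqref{growth}, it is at most $3$ on $[0,R]$, at most $1-|w|/L$ on $[-R,0]$, and at most $1+2R$ on the arc. The harmonic function
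\[
\Phi(w)=(\pi L)^{-1}\Im\big(w\log(w/R)\big)
\]
vanishes on $[0,R]$, equals $-|w|/L$ on $[-R,0]$, and is at least $-R$ on the arc. Thus $\tilde g-\Phi\le3$ on the diameter, and $\tilde g-\Phi\le3+3R$ on the arc. The harmonic measure of the arc at $w$ is at most $4|w|/(\pi R)$. Therefore
\[
\tilde g(w)\le3+5|w|-\frac{\Im w}{\pi L}\log\frac R{|w|}.
\]
Since $R$ is arbitrary, $g\to-\infty$ as $\Lambda\to\infty$, uniformly on a fixed small disc centered at $e^{i\pi/(2q)}$. By \eqref{growth} and the three circles theorem, $g\to-\infty$ uniformly on the unit disc. This contradicts $g(j/\mu)\ge-1$.
\end{proof}

We now combine the two kinds of screening. Where $E$ has many points, we cross them in one expensive step. Where it has few, we cross them in several cheap steps.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have seen that (i) implies (ii), and (iii) implies (i) by Theorem \ref{thm:suff}(i). It remains to prove the last assertion, which shows that (ii) implies (iii). Solutions depending only on $x_1$ reduce it to the case $d=1$. Let $\e\in(0,1)$. We shall choose $Q$ and $r$ so that every observable set has $\kappa(E)\le\e/p$, which is enough.

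\emph{Step 1: The constants.} Choose an integer $J$ with $4^{p/J}\le e^{\e/2}$. Let $L=8J$, and take $\Lambda$ from Lemma \ref{lem:short}. For a level $m$, put $\ell=\Lambda^{-q}(4m)^{-1/p}$, and define the constant $\sigma$ by $\sigma m^{-1/p}=\ell/L$.

Choose an integer $J'\ge2$ with $5\Lambda+3\le e^{\e J'/2}$. Put $\e'=\e/(16J')$, and let $L'=L'(\gamma,N_0,\e')$ be given by Lemma \ref{lem:long}. Choose
\[
0<\vartheta\le\min\big((4L'+4)^{-1},\ 4^{-J'}/L\big)
\]
so small that the numbers $c^{(j)}=18m(4\vartheta^{j+1}\ell)^p$, $1\le j<J'$, are at most $c_0$. These numbers do not depend on $m$. By Lemma \ref{lem:S}, we can choose $r\le\Lambda^{-2}$ so that, for $G=(-r,r)$, condition {\bf(S)} holds with each pair $(c^{(j)},N_0)$.

The coefficient in \eqref{example} satisfies $(4-2e^{-iQx})\,b=(1-\frac12e^{iQx})^{-1}$. By Lemma \ref{lem:T1}, we can finally choose $Q$ so large that {\bf(T1)} holds with
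\begin{equation}\label{smalla}
a\le\sigma^p,\qquad18\cdot2^pa\le\e'\min_jc^{(j)}.
\end{equation}
All remaining constants, including $\dim V$, affect only how large $m$ must be.

Let $E$ be closed and observable, with $\kappa(E)>0$. We verify the assumption of Proposition \ref{prop:count} with $\varphi(m)=e^\e m$ and $C'=J'$. Let $(t,m)$ be as there, and let $\beta$ be the first point of $E$ after $t$. Take $i$, $\alpha$ and $\tau=4^{-i}\ell/L$ from Lemma \ref{lem:gap}, and put $E'=E\cap[\beta,\alpha]$. Note that
\begin{equation}\label{tau}
\tau=\sigma(4^{ip}m)^{-1/p},\qquad4^{ip}\le e^{\e iJ/2}.
\end{equation}

\emph{Step 2: Many points.} Suppose that $iJ\ge J'$, or that $E'$ contains $J'$ points at mutual distances at least $\vartheta^{J'}\ell$. Apply Lemma \ref{lem:short} with $M=4m$ to each $e_j\in V$, and extend linearly. For large $m$, this screens $V$ with data $(\ell/L,\ell,3m,5\Lambda m)$. By \eqref{smalla} and \eqref{tau}, $a\tau^{-p}\le4^{ip}m$. So Lemma \ref{lem:step} shows that $t'=\alpha+\tau$ is reached, with error $\er+e^{-m}$, at the level
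\[
(5\Lambda+3)\,4^{ip}m\le e^{\e n}m,\qquad n=\max(J',iJ).
\]
By \eqref{tau}, the pair $(t',e^{\e n}m)$ is free. This proves (a). For (b), we use the points of Lemma \ref{lem:gap} if $iJ\ge J'$, and the $J'$ separated points otherwise.

\emph{Step 3: Few points.} Suppose that neither alternative holds. Let $n_j$ be the largest number of points of $E'$ at mutual distances at least $\vartheta^j\ell$. Then $1\le n_1\le\dots\le n_{J'}<J'$, so $n_j=n_{j+1}$ for some $1\le j<J'$. Take $n_j$ points of $E'$ at mutual distances at least $\vartheta^j\ell$. Every point of $E'$ lies within $\vartheta^{j+1}\ell$ of one of them, since otherwise $n_{j+1}>n_j$.

Put $h=4\vartheta^{j+1}\ell$. Then $E'$ splits into fewer than $J'$ compact clusters of diameter at most $h/2$. Consecutive clusters are at distance at least $\vartheta^j\ell-h/2\ge L'h+h/2$. The choice of $\vartheta$ and the bound $i<J'$ also give
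\[
L'h\le\ell/L\le\beta-t,\qquad h/2\le\tau.
\]
Since $h=(c^{(j)}/(18m))^{1/p}$, Lemma \ref{lem:long} screens $V$ with data $(L'h,h,6m,6\e'm)$.

Apply Lemma \ref{lem:step} to the clusters in turn. Each time, use the endpoints of the cluster for $\beta$ and $\alpha$, and use $h/2$ for $\tau$. By \eqref{smalla}, $a(h/2)^{-p}\le\e'm$. So, for large $m$, each application raises the level by at most $8\e'm$. The level thus stays below $(1+\e/2)m\le2m$, as the use of Lemma \ref{lem:step} with $M=6m$ requires. The error grows by at most $J'e^{-m}$ in total.

We end at $t'=\max E'+h/2$, and $E\cap(t',t'+\tau)=\emptyset$. Put $n=\max(1,iJ)$. By \eqref{tau}, $e^{\e n}m\ge e^{\e/2}4^{ip}m$, so (a) holds. For (b), we use the points of Lemma \ref{lem:gap}, or the single point $\beta$ if $i=0$.

In both steps, the points satisfy
\[
s_{l+1}-s_l\ge\min\big(\vartheta^{J'},(4J)^{-1}\big)\,e^{-\e l/p}\,\ell,
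\]
which is (b) with a fixed $c'$. Proposition \ref{prop:count} now gives $\kappa(E)\le\e/p$.
\end{proof}

\subsection{Stochastic degenerate equation}

On $I=(-1,1)$, consider
\begin{equation}\label{legendre}
dy=\big((1-x^2)y_x\big)_x\,dt+\sum_n\chi_Gu_n\,\delta_{t_n}(dt)+b(t,x)y\,dW(t),
\end{equation}
with $(1-x^2)y_x=0$ at $x=\pm1$. Unlike the operator in \cite{LWYZ}, this one degenerates at both endpoints. Its normalized eigenfunctions are the Legendre polynomials $P_j$, with eigenvalues $-j(j+1)$. We take $\gamma=1/2$, so that $p=1$.

\begin{theorem}
Let $G\subset I$ have positive measure.
\begin{enumerate}
\item[(i)] Suppose that $b(t,\cdot)$ extends holomorphically to a fixed complex neighborhood of $[-1,1]$, with a bound uniform on $\Omega\times(0,T)$. Then \eqref{legendre} is null controllable from every set with $\kappa(E)=0$.
\item[(ii)] Suppose that $b=b(x)$ is a nonconstant deterministic polynomial and $G$ is not dense. Then \eqref{legendre} is null controllable from $E$ if $\kappa^*(E)<1$, and $E$ is not observable if $\kappa^*(E)>1$.
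\end{enumerate}
\end{theorem}

\begin{proof}
Multiplication by the Chebyshev polynomial $T_n$ has, in the basis $(P_j)$, a matrix with at most $2n+1$ nonzero diagonals and entries bounded by $1$. Hence $\|T_n\|_\rho\le(2n+1)e^{\rho(n+1)}$. In case (i), the Chebyshev coefficients of $b$ decay exponentially, so $\|F\|_\rho<\infty$ for small $\rho$. In case (ii), $\|F\|_\rho\le Ke^{K\rho}$.

For each $\rho>0$, we have $|P_j|\le Ce^{\rho j/2}$ on some complex neighborhood of $[-1,1]$. Thus Lemma \ref{lem:small} gives \eqref{smallness}, and hence \eqref{spectral}. The positive statements follow from Theorem \ref{thm:suff}.

In case (ii), let $G'$ be an interval at distance $r>0$ from $G$, and put $\phi=\nu\operatorname{dist}(\cdot,G')$ with $\nu>0$. Since $1-x^2\le1$, integration by parts gives
\[
\frac d{dt}\|e^\phi S(t)f\|^2\le2\nu^2\|e^\phi S(t)f\|^2.
\]
Optimizing in $\nu$, we get the Davies--Gaffney bound $\|\chi_GS(t)\chi_{G'}\|\le e^{-r^2/(4t)}$. Together with \eqref{spectral} for $G'$, this is {\bf(S)}.

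Let $b$ have degree $n_0$, and let $V_j$ consist of the polynomials of degree at most $n_0+j$. The ratio of the leading coefficients of $P_{n+1}$ and $P_n$ is at most $2$. So $P_{n_0+j+1}-c_jbP_{j+1}\in V_j$ for some bounded sequence $(c_j)$, which gives {\bf(T2)}. Theorem \ref{thm:nec}(ii) finishes the proof.
\end{proof}

\subsection{Some time sets}

The condition $\kappa(E)=0$ holds for countable sets such as $\{T-T/n\}$. The next proposition shows that it also holds for every set of positive Hausdorff dimension. By a symmetric Cantor set we mean the usual construction, with $2^j$ intervals of length $\ell_j$ at generation $j$, where $\ell_0\le\min(T,1)$ and $\ell_{j+1}<\ell_j/2$.

\begin{proposition}\label{prop:sets}
\begin{enumerate}
\item[(i)] Let $\omega\ge0$ be nondecreasing, with $\int_0\omega(r)\,dr/r<\infty$. If $E$ has positive Hausdorff measure for the gauge $\omega$, then $\kappa(E)=0$.
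\item[(ii)] A symmetric Cantor set has $\kappa=0$ if $\sum_j2^{-j}\log(1/\ell_j)<\infty$, and $\kappa=\infty$ otherwise.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We may assume that $E$ is closed. Given $s>0$ and $n_0$, put $t_{n_0}=\min E$, and let $t_{n+1}$ be the least point of $E$ with $t_{n+1}\ge t_n+e^{-sn}$. If this process stops, then $E$ is covered by intervals of lengths $e^{-sn}$, $n\ge n_0$. Since $\sum_n\omega(e^{-sn})<\infty$, that cannot happen for every $n_0$. Hence $\kappa(E)\le s$.

(ii) Put $\omega(r)=2^{-j}$ for $\ell_{j+1}<r\le\ell_j$. The series converges if and only if $\int_0\omega(r)\,dr/r<\infty$. The natural probability measure $\mu$ on the Cantor set gives mass at most $2\omega(r)$ to an interval of length $r$. So, if the series converges, (i) applies.

Conversely, suppose that the set contains a sequence with $t_{n+1}-t_n\ge e^{-sn}$ for large $n$. Choose $j$ with $\ell_{j+1}<e^{-sn}\le\ell_j$. The points $t_{n-1},t_n,t_{n+1}$ lie in three different intervals of generation $j+1$. Therefore $\mu((t_{n-1},t_{n+1}))\ge\omega(e^{-sn})/2$. It follows that $\sum_n\omega(e^{-sn})<\infty$, so the series converges.
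\end{proof}

The series in (ii) converges exactly when the Cantor set has positive logarithmic capacity \cite[Section IV]{Carleson}. Theorem \ref{thm:fixed} therefore gives a complete answer for these sets with a single fixed coefficient.

\begin{corollary}\label{cor:cantor}
Let $b$ and $G$ be as in Theorem \ref{thm:fixed}(i); for example, $b(x)=(5-4\cos x)^{-1}$ and $G$ an arc which is not dense. Then \eqref{torus} is null controllable from a symmetric Cantor set $E$ if and only if $E$ has positive logarithmic capacity.
\end{corollary}

\end{document}
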